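# Power limits of symmetric goodness of fit tests under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_i,\ i\in\mathbb Z)$ be a stationary β-mixing process with marginal density $f$. We ask how well $H_0:\{f=f_0\}$ can be tested by a symmetric function of the observations when the dependence is unknown. For a log-convex bound on the mixing coefficients, an $L_p$ bound on the conditional densities, and Sobolev alternatives separated in $L_2$ from a regular $f_0$, we find the minimax separation rate of symmetric tests, up to constants. A suitably tuned Bickel–Rosenblatt statistic attains it, and in one regime we also obtain the exact constant. The rate can be polynomially slower than that of a test which uses the order of the observations. Finally, under geometric mixing with bounded conditional densities, symmetric tests of asymptotic level α can have a maximal sequence, in the sense of Gouriéroux and Tenreiro, arbitrarily close to $n^{-1/2}$, but never of that order.

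## 1 Introduction

Consider testing $H_0:\{f=f_0\}$ from observations $X_1,\dots,X_n$ of a stationary process in $\mathbb R^d$. Bickel and Rosenblatt [4] based their test on the quantity

$$T_n(h)=\|\hat f_n-K_h*f_0\|_2^2-\frac{\|K\|_2^2}{nh^d},\qquad \hat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\tag{1}$$

where $K_h=h^{-d}K(\cdot/h)$. Gouriéroux and Tenreiro [11], whose statistic $T_n^{1,2}$ with unit weight is $nh^{d/2}T_n(h)$, showed that this test keeps its i.i.d. level and local power under geometric β-mixing with bounded conditional densities (see also Takahata and Yoshihara [16], Fan and Li [7], and Neumann and Paparoditis [15]). They noted that large bandwidths bring its detection rate close to $n^{-1/2}$.

Could another statistic keep the i.i.d. performance under weaker conditions, or reach $n^{-1/2}$? We study this question for all *symmetric tests*, that is, all permutation invariant measurable functions $\varphi_n:(\mathbb R^d)^n\to[0,1]$. These are the tests that depend only on the empirical measure. They include the kernel, chi-square, nearest neighbour and empirical distribution function tests, whenever the tuning parameters and critical values are computed from the unordered sample.

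Moore [14] and Gleser and Moore [10] showed that positive dependence is confounded with lack of fit by classical tests that use i.i.d. critical values. This leaves open what other statistics or critical values could achieve. The closest lower bound known to us is due to Garg, Pabbaraju, Shiragur and Valiant [9, Theorem 1.6]. They take two independent draws from each of many distributions on a finite set, and show that testing uniformity of the average distribution at a fixed distance requires a sample size linear in the size of the set if the draws are pooled. We know of no matching bounds for symmetric tests on a stationary process. The benchmark is Ingster's i.i.d. separation rate $n^{-2s/(4s+d)}$ for smoothness $s$ [12].

Our examples use an old idea: contagion can produce the same counts as heterogeneity (Feller [8], Bartlett [2]). We realize it with a queue. This gives a strictly stationary process with marginal density exactly $f_0$, whose mixing coefficients and conditional densities can be controlled at every lag.

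Section 2 presents this process and an expansion of $T_n$. Section 3 derives critical regions from the expansion. Section 4 contains the main result: no symmetric test improves on the rate of $T_n$. For instance, under geometric mixing with no bound on the conditional densities, symmetric tests are limited to the estimation rate $n^{-s/(2s+d)}$, while a test using the dates attains Ingster's rate. Section 5 treats the rate $n^{-1/2}$. The proofs are in Appendices A to D.

## 2 Unordered samples and the statistic $T_n$

### 2.1 Assumptions

We write $\|\cdot\|_p$ for the $L_p$ norm and $|u|_s^2=\int(1+|\omega|^2)^s|\hat u(\omega)|^2d\omega$, with the unitary Fourier transform. The numbers $s>0$ and $R>0$ are fixed.

**Assumption on the kernel (K).** $K$ is bounded and integrable, with integral one.

**Assumption on the null density (F).** $f_0$ is bounded and continuous, and $|f_0|_s<\infty$.

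**Assumption on the dependence (D).** We fix $p\in[1,\infty]$ and a continuous log-convex function $b:[0,\infty)\to(0,\infty)$ tending to zero. We are also given $M=M_n\ge1$, which may vary with $n$. The process is strictly stationary with marginal density $f$. For each $k\ge1$, the variable $X_k$ has a conditional density $f^{(k)}(\cdot|x)$ given $X_0=x$, and

$$\beta(k)\le b(k),\qquad \|f^{(k)}(\cdot|X_0)-f\|_p\le M\quad\text{a.s.}\tag{2}$$

Here $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

Geometric, polynomial and logarithmic rates $b$ are allowed. Every i.i.d. process with a density satisfies (D). For bounded $f$, the case of geometric $b$, $p=\infty$ and fixed $M$ is the dependence condition of [11]. For $p=1$ and $M=2$, the second condition in (2) is automatic.

Let $\mathcal F(\varepsilon)$ be the set of densities with $|f-f_0|_s\le R$ and $\|f-f_0\|_2\ge\varepsilon$. Among the processes satisfying (D), let $\mathcal H_0$ consist of those with $f=f_0$, and $\mathcal H_1(\varepsilon)$ of those with $f\in\mathcal F(\varepsilon)$. The symbol $P_f\varphi_n$ denotes the rejection probability for an **i.i.d.** sample from $f$.

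### 2.2 A null process that imitates independent alternatives

Let $\nu$ be a finite measure on $(0,\infty)$ with bounded support. Let $\psi$ be a uniformly bounded random density with mean $\bar\psi$. Put

$$\lambda=\int\mu\,\nu(d\mu),\qquad \tau=\int\mu^2\nu(d\mu),\qquad g=\frac{f_0-\lambda\bar\psi}{1-\lambda}.$$

We require $\lambda\le1/2$ and $\lambda\bar\psi\le f_0$, so that $g$ is a density.

Independently at each date $t\in\mathbb Z$, a Poisson family of batches $(\mu,\psi)$, with intensity $\nu\otimes\mathrm{Law}(\psi)$, joins a queue in random order. A batch contains a Poisson$(\mu)$ number of customers. Each occupies one place and carries an independent draw from $\psi$. Blank places may be inserted in a batch, by a random rule depending only on its number of customers. Blanks are needed only for Theorem 4.2.

Let $A_t$ be the number of places arriving at $t$, and assume $\lambda'=EA_t\le1/2$. Without blanks, $\lambda'=\lambda$. One place is served per date, in order of arrival, and the queue is in its stationary regime. If a customer is served at $t$, then $X_t$ is the value that it carries. Otherwise $X_t$ is a fresh draw from $g$.

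**Proposition 2.1**

(i) *The process is strictly stationary with marginal density $f_0$. The density of $(X_0,X_k)$ is*

$$f_0(x)f_0(y)+\pi_k\operatorname{Cov}(\psi(x),\psi(y))+c_k(\bar\psi-f_0)(x)(\bar\psi-f_0)(y).$$

*Here $|c_k|\le2\lambda$, and $\pi_k\le\lambda$ is the mean number, per date, of arriving pairs of customers that belong to one batch and stand $k$ places apart.*

(ii) *We have $\beta(k)\le2P(A_1+\dots+A_j>j\text{ for some }j\ge k)$.*

(iii) *Let $(\mu_j,\psi_j)$ be the batches arriving at dates $1,\dots,n$, and put*

$$W=\frac1n\sum_j\mu_j,\qquad F=g+\frac1n\sum_j\mu_j(\psi_j-g).$$

*Then $F$ is a density when $W\le1$, and every symmetric test satisfies*

$$\big|E\varphi_n(X_1,\dots,X_n)-E[\mathbf 1_{\{W\le1\}}P_F\varphi_n]\big|\le3\lambda'.$$

The error in (iii) is governed by the load $\lambda'$, whereas the distance from $F$ to $f_0$ is governed by $\tau$ and the shape of $\psi$. We exploit this difference below.

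### 2.3 Asymptotic behaviour of $T_n$

Define $L_n$ by $nb(L_n)=L_n$, so that $L_n\to\infty$ and $L_n/n\to0$. Set

$$\Lambda_n(h)=\int_0^{L_n}\min\{h^{-d}b(t),\,Mh^{-d/p}\}\,dt,\qquad \Theta_n(h)=h^{-d/2}+\Lambda_n(h).\tag{3}$$

The term $h^{-d/2}$ corresponds to the i.i.d. fluctuations. The term $\Lambda_n$ measures the excess of close pairs that the dependence can create.

**Theorem 2.2** *Assume* (K) *and $f_0\in L_2$, and put $\Delta=K_h*(f-f_0)$. Uniformly over $h\in(0,1]$ and over processes satisfying* (D) *with $\|f\|_2$ below a fixed bound,*

$$T_n(h)=\|\Delta\|_2^2+O_P\left(\|\Delta\|_2\sqrt{\frac{\Theta_n(h)}n}+\frac{\Theta_n(h)}n\right).$$

## 3 Goodness of fit tests

### 3.1 A symmetric critical region

For large $n$, define $h_n\in(0,1)$ and $r_n$ by

$$nh_n^{2s}=\Theta_n(h_n),\qquad r_n=h_n^s.\tag{4}$$

The solution is unique by monotonicity, and $h_n^{2s+d}\le(1+b(0)L_n)/n\to0$.

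**Theorem 3.1** *Assume* (K), (F) *and* (D). *For every $\eta>0$ there are $C_1,C_2$ such that, for large $n$, the region $\{T_n(h_n)>C_1r_n^2\}$ has probability at most $\eta$ on $\mathcal H_0$ and at least $1-\eta$ on $\mathcal H_1(C_2r_n)$.*

The bandwidth and critical value use the parameters of the class. We do not consider adaptation.

### 3.2 A critical region that uses the dates

Let $\hat f'$ and $\hat f''$ be the kernel estimators computed from the first and the last $\lfloor n/3\rfloor$ observations, with $h=n^{-2/(4s+d)}$. Consider the familiar split-sample statistic

$$T_n'=\langle\hat f'-K_h*f_0,\ \hat f''-K_h*f_0\rangle.$$

**Proposition 3.2** *Under* (K), (F) *and* (D), *the conclusion of Theorem 3.1 holds with $T_n'$ and $n^{-2s/(4s+d)}$ in place of $T_n(h_n)$ and $r_n$, in each of the following cases:*

(a) *$b(t)=C_0\rho^t$ with $0<\rho<1$, for any $p$ and $M_n$;*

(b) *$b(t)=C_0(1+t)^{-\theta}$ with $\theta\ge4/3$, $p=\infty$, $M$ fixed and $s>d/2$.*

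## 4 Power analysis

### 4.1 The lower bound

**Theorem 4.1** *Assume* (F) *and* (D). *For every $\eta>0$ there is $c>0$ such that, for large $n$, every symmetric test satisfies*

$$\inf_{f\in\mathcal F(cr_n)}P_f\varphi_n\le\sup_{\mathcal H_0}E\varphi_n+\eta.$$

With Theorem 3.1, this shows that $r_n$ is the minimax separation rate of symmetric tests. The alternatives in Theorem 4.1 are i.i.d., so the whole loss comes from protecting the level against dependence. As usual in a minimax bound, the least favourable laws depend on $n$.

### 4.2 Geometric and polynomial mixing

Let $M$ be fixed and $h$ be of polynomial order in $n$. For geometric $b$, the quantity $\Lambda_n(h)$ has order $h^{-d}$ if $p=1$, and $h^{-d/p}\log n$ if $p>1$. For $b(t)=C_0(1+t)^{-\theta}$ we have $L_n\asymp n^{1/(1+\theta)}$. If moreover $\theta>1$ and $p=\infty$, then $\Lambda_n(h)\asymp\min(h^{-d/\theta},L_n)$. Solving (4) gives the following table, in which the polynomial rows assume $s>d/2$.

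| Mixing | $p$ | Order of $r_n$ |
|---|---|---|
| geometric | $2<p\le\infty$ | $n^{-2s/(4s+d)}$ |
| geometric | $1<p\le2$ | $(\log n/n)^{ps/(2ps+d)}$ |
| geometric | $1$ | $n^{-s/(2s+d)}$ |
| $\theta\ge2$ | $\infty$ | $n^{-2s/(4s+d)}$ |
| $1<\theta<2$ | $\infty$ | $n^{-\theta s/(2\theta s+d)}$ |
| $\theta=1$ | $\infty$ | $(\log n/n)^{s/(2s+d)}$ |
| $0<\theta<1$ | $\infty$ | $n^{-2\theta s/((1+\theta)(2s+d))}$ |

Thus, without losing Ingster's rate, the density condition of [11] can be relaxed to $p>2$, or its mixing condition to $\theta\ge2$. Beyond these thresholds every symmetric test loses it. By Proposition 3.2, in the second and third rows and for $4/3\le\theta<2$, the loss is due entirely to discarding the order of the observations.

### 4.3 An exact constant

We return to geometric mixing and bounded conditional densities, and let the bound grow.

**Theorem 4.2** *Assume* (F), (K) *with $K\ge0$, and* (D) *with $b(t)=C_0\rho^t$, $p=\infty$ and $M_n=n^a$, where $d/(4s+d)\le a<d/(2s+d)$. Put*

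$$c_*=\frac{(1-a)d}{2s}-a,\qquad \varepsilon_n^2=\frac{2c_*}{\log(1/\rho)}\,\frac{M_n\log n}{n},$$

*and let $0<\eta<1$.*

(i) *With $h=(M_n/n)^{1/(2s)}$, the probability of $\{T_n(h)>(1+\eta)\varepsilon_n^2\}$ tends to zero uniformly on $\mathcal H_0$, and to one uniformly on $\mathcal H_1((1+\eta)\varepsilon_n)$.*

(ii) *Every sequence of symmetric tests satisfies*

$$\inf_{f\in\mathcal F((1-\eta)\varepsilon_n)}P_f\varphi_n\le\sup_{\mathcal H_0}E\varphi_n+o(1).$$

## 5 Local unbiasedness at the parametric rate

In this section $f_0$ need only be bounded, and $0<\alpha<1$. A sequence of tests has *asymptotic level α* if $E\varphi_n\to\alpha$ for each fixed stationary process with marginal density $f_0$, geometric β-mixing, and conditional densities $f^{(k)}(y|x)$ bounded in $k,x,y$. No uniformity over processes is required.

A local alternative in [11] is a sequence of stationary processes that satisfy these dependence conditions uniformly and have marginal densities $f_0+a_n\gamma+o(a_n)\gamma_n$. Here $a_n\to0$, $\gamma\ne0$, and $\gamma$ and the $\gamma_n$ are bounded in $L_1$ and $L_\infty$. A positive sequence $\bar a_n\to0$ is *maximal* for a test if its power tends to one under every local alternative with $\bar a_n=o(a_n)$.

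**Theorem 5.1**

(i) *Let $\varphi_n$ be symmetric with asymptotic level α. If $\int\gamma=0$ and $|\gamma|\le Cf_0$ for some $C$, then*

$$P_{f_0+\gamma/\sqrt n}\,\varphi_n+P_{f_0-\gamma/\sqrt n}\,\varphi_n\longrightarrow2\alpha.$$

(ii) *A positive sequence $\bar a_n\to0$ is maximal for some symmetric test of asymptotic level α if and only if $\sqrt n\,\bar a_n\to\infty$.*

By (i), a gain of power in the direction $\gamma$ is paid for by an equal bias in the direction $-\gamma$. A symmetric test of asymptotic level α that is locally unbiased at the rate $n^{-1/2}$ therefore has limiting power α in all these directions.

# APPENDICES

## A Proof of Proposition 2.1

The number of places waiting after the service at $t$ satisfies $Q_t=(Q_{t-1}+A_t-1)_+$. Since $\lambda'<1$, this recursion has the finite stationary solution (Loynes [13])

$$Q_t=\sup_{j\ge0}(A_{t-j+1}+\dots+A_t-j).$$

The waiting places are the last $Q_t$ to have arrived. Hence $X_t$ is a fixed function of the i.i.d. inputs up to date $t$, and the construction is stationary and ergodic.

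**i)** The places that arrive during $1,\dots,n$ and those served during that time differ by at most $Q_0+Q_n$ places. By the ergodic theorem, the server is busy with probability $\lambda'$, a customer is served with probability $\lambda$, and dates $0$ and $k$ serve customers of one batch with probability $\pi_k$. In particular, $P(Q_t>0)\le\lambda'$.

Let $I_t$ indicate that a customer is served at $t$. Given the batch sizes, their order and the blanks, the marks $\psi$ are i.i.d. The conditional density of $X_t$ is then $g+I_t(\bar\psi-g)$, whose mean is $f_0$. The conditional density of $(X_0,X_k)$ is the product of two such terms, plus $\operatorname{Cov}(\psi(x),\psi(y))$ when both dates serve customers of one batch. Take expectations, and use $\bar\psi-g=(\bar\psi-f_0)/(1-\lambda)$ and $|\operatorname{Cov}(I_0,I_k)|\le\lambda(1-\lambda)$.

**ii)** Start a second queue empty at date $0$, with the same later inputs. Its output is independent of $(X_t)_{t\le0}$. If $Q_t=0$ for some $0\le t<k$, the second queue is also empty at $t$, and the outputs agree from date $k$ on. The triangle inequality gives

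$$\beta(k)\le2P(Q_0>0,\dots,Q_{k-1}>0).$$

On this event, $Q_0=A_{1-i}+\dots+A_0-i$ for some $i\ge1$, and $Q_{k-1}=A_{1-i}+\dots+A_{k-1}-(i+k-1)>0$. Reversing time proves (ii).

**iii)** Let $N$ be the number of customers arriving during $1,\dots,n$. If $N\le n$, let $Y$ be the unordered sample formed by their values and $n-N$ draws from $g$. Otherwise put $\varphi_n(Y)=0$. On $\{Q_0=Q_n=0\}$ we may take $Y$ to be the unordered observed sample. Hence $|E\varphi_n(X_1,\dots,X_n)-E\varphi_n(Y)|\le2\lambda'$.

Given the pairs $(\mu_j,\psi_j)$, the number $N$ is Poisson$(nW)$, and the $N$ values are distributed as i.i.d. draws from $\sum\mu_j\psi_j/(nW)$. If $W\le1$, an i.i.d. sample from $F$ has the same description with $N$ binomial$(n,W)$. These two laws of $N$ are within $W$ in total variation (Barbour and Hall [1]). If $W>1$, we use $\varphi_n(Y)\le W$. Since $EW=\lambda\le\lambda'$, (iii) follows. ∎

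## B The upper bounds

From now on $D=h^{-d}$, and $C$ denotes constants that may change from line to line. We drop the arguments of $L$, $\Lambda$ and $\Theta$.

We use Berbee's lemma [3]: if successive blocks of observations are at least $\ell$ dates apart, there are independent blocks with the same individual laws, each differing from the original with probability at most $b(\ell)$.

### B.1 Covariance bounds

Put $M'=MD^{1/p}\ge1$ and $e_h(t)=\min\{Db(t),M'\}$. This function is nonincreasing, and $\Lambda=\int_0^Le_h$. Let $w=K_h*K_h(-\,\cdot)$. With $p'$ conjugate to $p$,

$$\|w\|_1\le C,\qquad \|w\|_\infty\le CD,\qquad \|w\|_2^2\le CD,\qquad \|w\|_{p'}\le CD^{1/p}.$$

Let $Z_i=K_h(\cdot-X_i)-K_h*f$. Then $\langle Z_i,Z_j\rangle=H(X_i,X_j)$, where

$$H(x,y)=w(x-y)-w*f(x)-w*f(y)+\langle w*f,f\rangle.\tag{5}$$

Each of the last three terms has mean absolute value at most $\|w\|_1\|f\|_2^2\le C$. Expanding the square in (1) therefore gives

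$$T_n=\|\Delta\|_2^2+\frac2n\sum_i\langle Z_i,\Delta\rangle+\frac2{n^2}\sum_{i<j}H(X_i,X_j)+O_P(1/n).\tag{6}$$

If $X'$ is an independent copy of $X_0$, then (2) and Hölder's inequality give

$$|H|\le CD,\qquad E|H(X_0,X')|\le C,\qquad E|H(X_0,X_k)|\le CM'\quad(k\ge1).\tag{7}$$

Let $\Gamma_k=E(Z_0\otimes Z_k)$, with Hilbert–Schmidt norm $\|\Gamma_k\|$. We have $\|\Gamma_0\|^2\le Ew(X_0-X')^2\le CD$. For $k\ge1$, put $u_x=f^{(k)}(\cdot|x)-f$. Then

$$\Gamma_k=\iint K_h(\cdot-x)\otimes K_h(\cdot-y)\,f(x)u_x(y)\,dx\,dy.$$

Since $\iint f(x)|u_x(y)|\,dx\,dy\le2b(k)$, we get $\|\Gamma_k\|\le CDb(k)$. Also,

$$\|\Gamma_k\|^2=\iint w(x-x')f(x)f(x')\,\langle w*u_x,u_{x'}\rangle\,dx\,dx'.\tag{8}$$

The inner product is at most $2M\|w\|_{p'}$ in absolute value, so $\|\Gamma_k\|^2\le CM'$. Hence $\|\Gamma_k\|\le Ce_h(k)$, and

$$V_\ell:=\|\Gamma_0\|+2\sum_{1\le k<\ell}\|\Gamma_k\|\le C\Big(\sqrt D+\int_0^\ell e_h\Big).\tag{9}$$

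### B.2 Distant pairs

For an integer $\ell\le n$, let $S_u$ be the sum of the $Z_i$ with $1\le i\le n$ and $\lceil i/\ell\rceil=u$. Call a pair $i<j$ *$\ell$-distant* if $\lceil j/\ell\rceil-\lceil i/\ell\rceil\ge2$. Let $U_\ell$ be the sum of $H(X_i,X_j)$ over these pairs.

**Lemma B.1** *There is an absolute constant $C$ such that, for $x\ge1$,*

$$P(|U_\ell|>xnV_\ell)+P\Big(\Big|\sum_i\langle Z_i,\Delta\rangle\Big|>x\|\Delta\|_2\sqrt{nV_\ell}\Big)\le C\Big(\frac1{x^2}+\frac{nb(\ell)}\ell\Big).$$

*Proof.* The covariance operators of the $S_u$ have Hilbert–Schmidt norms that sum to at most $nV_\ell$. For the linear term, apply Berbee's lemma and Chebyshev's inequality separately to the even and the odd blocks.

For $U_\ell$ we use a randomization device from decoupling theory (de la Peña and Montgomery-Smith [6]). Take independent fair bits $\zeta_u$, let $\mathcal E=\{u:\zeta_u=1,\ \zeta_{u+1}=0\}$, and put

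$$Y=16\sum_{u<v,\ u,v\in\mathcal E}\langle S_u,S_v\rangle.$$

The set $\mathcal E$ contains no adjacent indices, and $E_\zeta Y=U_\ell$. Given the data, $Y$ is a polynomial of degree at most four in the bits. Bonami's inequality [5] gives $E_\zeta Y^4\le9^4(E_\zeta Y^2)^2$. By the Paley–Zygmund inequality, $P_\zeta(|Y|\ge|U_\ell|/2)\ge9^{-5}$. Thus $P(|U_\ell|>2y)\le9^5P(|Y|>y)$ for every $y$.

Now fix $\mathcal E$. Outside an event of probability $2nb(\ell)/\ell$, its blocks equal independent copies. For these copies the summands of $Y$ are orthogonal, and $EY^2\le256(nV_\ell)^2$. Chebyshev's inequality concludes. ∎

### B.3 Proof of Theorem 2.2

Fix $\eta\in(0,1)$, and let $\ell_*$ be a power of two in $[L/\eta,2L/\eta)$. For large $n$ we have $L\ge1$ and $\ell_*\le n$. Moreover,

$$nb(\ell_*)/\ell_*\le\eta,\qquad \int_0^{\ell_*}e_h\le2\Lambda/\eta,\qquad V_{\ell_*}\le C\Theta/\eta.$$

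Lemma B.1 gives the required bounds for the linear term in (6) and for $U_{\ell_*}$, outside an event of probability $C\eta$. It remains to show that the sum over the other pairs has mean absolute value at most $C_\eta n\Theta$.

By (7), the pairs with $j=i+1$ contribute at most $Cn\min(D,M')\le Cne_h(1)\le Cn\Lambda$.

Every other remaining pair is $\ell$-distant but not $2\ell$-distant for exactly one power of two $\ell<\ell_*$. The pairs at level $\ell$ contribute a sum of terms $\langle S_u,S_v\rangle$ with $v-u\in\{2,3\}$. Divide these terms into ten families, according to $v-u$ and to $u$ modulo $5$. Within a family, the blocks are distinct and nonadjacent. Replace them by independent copies.

By (7), this changes each $H(X_i,X_j)$ by at most $Ce_h(\ell)$ in mean absolute value, and a family contains at most $n\ell$ pairs. After the replacement, the family is a sum of at most $n/\ell$ independent centred terms, each with variance at most $\ell^2V_\ell^2$. The total over all levels is therefore at most

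$$C\sum_{\ell=2^i<\ell_*}\big(n\ell e_h(\ell)+V_{\ell_*}\sqrt{n\ell}\big)\le Cn\int_0^{\ell_*}e_h+CnV_{\ell_*}\le C_\eta n\Theta.\qquad∎$$

### B.4 Proofs of Theorem 3.1 and Proposition 3.2

The Fourier multiplier of $K$ is continuous and equals one at the origin. Splitting the frequencies at a small multiple of $1/h$ gives, for every $\epsilon>0$,

$$\|\Delta\|_2^2\ge(1-\epsilon)\|f-f_0\|_2^2-C_\epsilon h^{2s}\qquad\text{if }|f-f_0|_s\le R.\tag{10}$$

By Theorem 2.2 and (4), $T_n=O_P(r_n^2)$ on $\mathcal H_0$, while $T_n\ge\|\Delta\|_2^2/2-O_P(r_n^2)$ under the alternative. Choosing $C_1$ and then $C_2$ proves Theorem 3.1.

For Proposition 3.2, we first show that in both cases

$$\sup_\ell V_\ell\le C\sqrt D\qquad(0<h\le1,\ |f-f_0|_s\le R).\tag{11}$$

In case (a), let $\bar u(x)=f(x)\|u_x\|_1$. By (8), $\|\Gamma_k\|^2\le CD\|\bar u\|_2^2$. Now $\|\bar u\|_1\le2b(k)$ and $\bar u\le2f$, and the Sobolev embedding bounds $\|f\|_r$ for some $r>2$. Interpolation gives $\|\bar u\|_2\le Cb(k)^c$ for some $c>0$, which is summable in $k$.

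In case (b), $f$ is uniformly bounded. Young's inequality, applied to the function $f(x)u_x(y)$, gives $\|\Gamma_k\|\le C\sqrt{b(k)}$. Hence

$$\sum_{k\ge1}\|\Gamma_k\|\le C\sum_{k\ge1}\min(k^{-2/3},Dk^{-4/3})\le C\sqrt D.$$

With probability tending to one, the two subsamples equal independent copies. For these copies, $T_n'$ has mean $\|\Delta\|_2^2$ and, by (11), variance at most $C(\|\Delta\|_2^2\sqrt D/n+D/n^2)$. Since $\sqrt D/n=h^{2s}$, Chebyshev's inequality and (10) conclude. ∎

### B.5 Proof of Theorem 4.2(i)

Put $k_n=c_*\log n/\log(1/\rho)$. Then

$$\varepsilon_n^2=2Mk_n/n,\qquad D\rho^{k_n}=M,\qquad D\le M^2.$$

Take $\ell=\lceil\log^2n\rceil$. By (5), (6), (11) and Lemma B.1,

$$T_n=\|\Delta\|_2^2+N_n+O_P\big(\|\Delta\|_2\sqrt{M/n}+M/n\big),$$

where $N_n$ is $2n^{-2}$ times the sum of $w(X_i-X_j)$ over the pairs that are not $\ell$-distant. Since $w\ge0$,

$$0\le N_n\le\frac2{n^2}\sum_{i=1}^nY_i,\qquad Y_i=\sum_{k=1}^{2\ell}w(X_i-X_{i+k}).$$

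As $\|w\|_1=1$, we have $Ew(X_0-X_k)\le C+\min(M,CD\rho^k)$. Hence $EY_i\le(1+o(1))Mk_n$.

Also $0\le Y_i\le C\ell D$, so $EY_i^2\le C\ell^2DM$. Covariances of the $Y_i$ at lags beyond $3\ell$ are at most $C(\ell D)^2b(\ell)$. It follows that

$$\operatorname{Var}\sum_{i=1}^nY_i\le Cn\ell^3DM+o(1)=o(n^2M^2).$$

Thus $T_n\le(1+o_P(1))\varepsilon_n^2$ on $\mathcal H_0$. On $\mathcal H_1((1+\eta)\varepsilon_n)$, inequality (10) and $h^{2s}=M/n=o(\varepsilon_n^2)$ give $T_n\ge(1-o_P(1))(1+\eta)^2\varepsilon_n^2$. All these bounds are uniform. ∎

## C The lower bounds

Suppose that the process of Section 2.2 belongs to $\mathcal H_0$. Proposition 2.1(iii) and $P(W>1)\le\lambda'$ give, for every symmetric test,

$$\inf_{f\in\mathcal F(\varepsilon)}P_f\varphi_n\le\sup_{\mathcal H_0}E\varphi_n+4\lambda'+P(\|F-f_0\|_2<\varepsilon)+P(|F-f_0|_s>R).\tag{12}$$

### C.1 The random density $\psi$

Fix $\eta_0\in(0,1]$. Since $f_0$ is continuous, there is a smooth density $q\le(1+\eta_0/2)f_0$ with compact support in $\{f_0>0\}$. For small $h$, uniform continuity near this support gives $q(\xi)\le(1+\eta_0)f_0(x)$ whenever $|\xi-x|\le h$.

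Let $\chi$ be a smooth even density supported in the unit ball, and $\chi_h=h^{-d}\chi(\cdot/h)$. For an integer $J\ge1$, set

$$\psi=\frac1J\sum_{i=1}^J\chi_h(\cdot-\xi_i),\qquad \xi_i\text{ i.i.d. with density }q.$$

Then $\bar\psi=\chi_h*q\le2f_0$, so the construction applies whenever $\lambda'\le1/2$. The norms $|\bar\psi|_s$ and $|g|_s$ are bounded. Proposition 2.1(i) gives

$$|f^{(k)}(y|x)-f_0(y)|\le(1+\eta_0)\frac{\pi_k}J(\chi_h*\chi_h)(y-x)+6\lambda f_0(y).\tag{13}$$

Note that $\|\chi_h*\chi_h\|_p\le(D\|\chi\|_2^2)^{1-1/p}$.

**Lemma C.1** *Suppose that $h\to0$, $J=o(D)$, and $\nu$ is supported in $(0,\mu_*]$. With $v=D\|\chi\|_2^2/J$,*

$$E\|F-f_0\|_2^2\sim\frac{\tau v}n,\qquad E|F-f_0|_s^2\le Ch^{-2s}\frac{\tau v}n,\qquad \frac{\operatorname{Var}\|F-f_0\|_2^2}{(\tau v/n)^2}\le\frac{C\mu_*^2}{n\tau}+o(1).$$

*The constant $C$ does not depend on $\nu$.*

*Proof.* The function $F-f_0$ is a compensated Poisson sum of the terms $\mu(\psi-g)/n$, with intensity $n\nu\otimes\mathrm{Law}(\psi)$. In any Hilbert norm, its mean square is $\tau/n$ times that of $\psi-g$. The fourth moment formula for such sums gives

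$$\operatorname{Var}\|F-f_0\|_2^2=\frac{\int\mu^4d\nu}{n^3}E\|\psi-g\|_2^4+\frac{2\tau^2}{n^2}E\langle\psi-g,\psi'-g\rangle^2,$$

where $\psi'$ is an independent copy of $\psi$.

Now $\psi-\bar\psi$ is an average of $J$ independent centred terms, while $\bar\psi-g$ is bounded in both norms. Since $\|\chi_h\|_2^2=D\|\chi\|_2^2$, $|\chi_h|_s^2\le CDh^{-2s}$ and $v\to\infty$, we obtain

$$E\|\psi-g\|_2^2\sim v,\qquad E|\psi-g|_s^2\le Ch^{-2s}v,\qquad E\|\psi-g\|_2^4\le Cv^2.$$

Finally, the squared Hilbert–Schmidt norm of the covariance operator of $\psi$ is at most $J^{-2}E(\chi_h*\chi_h)(\xi-\xi')^2\le CD/J^2$, with $\xi,\xi'$ independent draws from $q$. Hence

$$E\langle\psi-g,\psi'-g\rangle^2\le C(D/J^2+1)=o(v^2).$$

Use $\int\mu^4d\nu\le\mu_*^2\tau$ to conclude. ∎

### C.2 The mixing coefficients

Write $\sigma(d\mu)=\mu\,\nu(d\mu)$.

**Lemma C.2** *There are $\delta_0,B_0>0$, depending only on $b$, with the following property. If there are no blanks, $B\ge B_0$, and $\sigma([t,\infty))\le\delta_0b(Bt)$ for all $t\ge0$, then $\beta(k)\le b(k)$ for all $k\ge1$.*

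*Proof.* Let $b_*=b/(4\max(1,b(0)))$, $G=-\log b_*$ and $c_1=e^{4G(1)}$. The function $G$ is positive and concave, so $G(t)/t$ is nonincreasing. Take $B_0=8c_1$ and $\delta_1=1/(8c_1)$, and define $\delta_0$ by $\delta_0b=\delta_1b_*$.

Fix $k$. Write $A_1+\dots+A_j=S_j'+S_j''$, where $S_j'$ counts the customers in batches with $\mu>k/B$. By the maximal ergodic inequality,

$$P\big(\sup_jS_j'/j>1/2\big)\le2\sigma([k/B,\infty))\le b_*(k).$$

Put $z=4G(k)/k$, so that $e^z-1\le c_1z$. For $\mu\le k/B$, the monotonicity of $G(t)/t$ gives $c_1z\mu\le G(B\mu)/2$. Therefore

$$\log Ee^{zS_1''}=\int_{\mu\le k/B}\big(e^{\mu(e^z-1)}-1\big)\nu(d\mu)\le c_1z\int b_*(B\mu)^{-1/2}\sigma(d\mu).$$

The hypothesis implies $\sigma\{\mu:b_*(B\mu)\le y\}\le\delta_1\min(y,1)$. The last integral is thus at most $\delta_1\int_0^\infty\min(1,y^{-2})\,dy=2\delta_1$, and $\log Ee^{zS_1''}\le z/4$.

It follows that $\exp\{z(S_j''-j/4)\}$ is a supermartingale, and

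$$P(S_j''>j/2\text{ for some }j\ge k)\le e^{-zk/4}=b_*(k).$$

Proposition 2.1(ii) now gives $\beta(k)\le4b_*(k)\le b(k)$. ∎

### C.3 Proof of Theorem 4.1

Take $h=h_n$. By (4), one of $\Lambda$ and $\sqrt D$ is at least $nr_n^2/2$.

**i) The case $\Lambda\ge nr_n^2/2$.** Take $\eta_0=1$, use no blanks, and put

$$\kappa=MD^{1/p-1},\qquad J=\lceil b(L)/\kappa\rceil,\qquad m(t)=\min\{b(t),b(1),J\kappa\}\,\mathbf 1_{\{t\le L\}}.$$

Since $\kappa D\ge1$, we have $J/D\le1/D+b(L)\to0$. For large $n$, $m\ge b(L)$ on $[0,L]$. Moreover,

$$\frac DJ\int_0^Lm\ \asymp\ D\int_0^L\min(b,\kappa)=\Lambda.\tag{14}$$

Indeed, $m/J\le\min(b,\kappa)$ always holds. If $J=1$, then $m\ge\{b(1)/b(0)\}\min(b,\kappa)$ on $[0,L]$. If $J\ge2$, then $m/J\ge b(L)/J\ge\kappa/2$ there.

Define $\nu$ through

$$\sigma([t,\infty))=\delta\,m(Bt),$$

where $\delta\le\delta_0$ and $B\ge B_0$ are constants. This measure is supported in $[1/B,L/B]$, and

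$$\lambda=\delta\min\{b(1),J\kappa\},\qquad \tau=\frac\delta B\int_0^Lm\ \ge\ \frac{\delta Lb(L)}B=\frac{\delta L^2}{Bn}.$$

Lemma C.2 gives $\beta\le b$. By (13) and $\pi_k\le\lambda$,

$$\|f^{(k)}(\cdot|x)-f_0\|_p\le C\delta(\kappa D^{1-1/p}+1)=C\delta(M+1).$$

Choose $\delta$ so small that this is at most $M$ and that $4\lambda\le\min(\eta/2,1)$. The process then belongs to $\mathcal H_0$.

By (14), $\tau v/n\asymp(\delta/B)r_n^2$. Apply Lemma C.1 with $\mu_*=L/B$. The inequalities of Chebyshev and Markov give

$$P\Big(\|F-f_0\|_2^2<\frac{\tau v}{2n}\Big)\le\frac C{\delta B}+o(1),\qquad P(|F-f_0|_s>R)\le\frac{C\delta}{BR^2}.$$

Choose $B$ so that the sum of these bounds is eventually below $\eta/2$, and apply (12).

**ii) The case $\sqrt D\ge nr_n^2/2$.** We recall Ingster's argument [12]. Inside a cube on which $f_0$ is bounded below, place of order $D$ disjoint cubes of side $h$. Let $\phi$ be a smooth nonzero function with integral zero, supported in the unit cube. Let $\phi_j=\phi((\cdot-x_j)/h)$ be its copies on the small cubes. For independent uniform signs $\xi_j$, put

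$$f=f_0+ch^s\sum_j\xi_j\phi_j.$$

For large $n$ this is a density, and $\|f-f_0\|_2\asymp cr_n$. Interpolation between the Sobolev orders $0$ and $\lceil s\rceil$ gives $|f-f_0|_s\le Cc$.

Let $y_j=c^2h^{2s}\int\phi_j^2/f_0\le Cc^2h^{2s+d}$. Under the i.i.d. null law, the likelihood ratio of the mixture has second moment

$$E\Big(1+\sum_j\xi_j\xi_j'y_j\Big)^n\le\prod_j\cosh(ny_j)\le\exp(Cc^4n^2h^{4s+d})\le e^{4Cc^4},$$

where the $\xi_j'$ are independent copies of the signs. For small $c$, the Sobolev constraint holds and the mixture is within $\eta$ of the null law in total variation. ∎

### C.4 Proof of Theorem 4.2(ii)

Fix $\eta_0\in(0,1)$. With $k_n$ as in B.5, take

$$h^{2s}=\frac{M\log^2n}n,\qquad J=1,\qquad k_*=\lfloor(1-\eta_0)k_n\rfloor,\qquad \mu=\frac1{\log^2n},\qquad \tau=\frac{2k_*M}{(1+2\eta_0)v}.$$

Let $\nu$ put mass $\tau/\mu^2$ at $\mu$. Both $\tau$ and $\lambda=\tau/\mu$ are $n^{-c_*+o(1)}$, and $0<c_*\le a<1$.

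In each batch with exactly two customers, insert blanks so that their distance is uniform on $\{1,\dots,k_*\}$. Other batches have no blanks. If $N$ is Poisson$(\mu)$, then $P(N=2)\le\mu^2/2$ and $EN\mathbf 1_{\{N\ge3\}}\le\mu^3/2$. Hence, for every $k\ge1$,

$$\pi_k\le\frac\tau{2k_*}(1+\mu k_*).$$

By (13), for large $n$,

$$\|f^{(k)}(\cdot|x)-f_0\|_\infty\le(1+o(1))\frac{1+\eta_0}{1+2\eta_0}M\le M.$$

Put $z=(1+\eta_0)\log(1/\rho)$. A nonempty batch with $N$ customers has at most $N+k_*$ places, so

$$\Psi:=\log Ee^{zA_1}\le C\lambda e^{zk_*}\le n^{-\eta_0^2c_*+o(1)}\longrightarrow0.$$

Jensen's inequality gives $\lambda'\le\Psi/z\to0$. By Proposition 2.1(ii) and Markov's inequality, for large $n$ and all $k\ge1$,

$$\beta(k)\le2\sum_{j\ge k}\frac{e^{j\Psi}-1}{e^{jz}-1}\le C\Psi\sum_{j\ge k}je^{-j(z-\Psi)}\le C\Psi\rho^k\le b(k).$$

The process therefore belongs to $\mathcal H_0$.

Finally, $\mu^2/(n\tau)\to0$ and $h^{-2s}\tau v/n=O(1/\log n)$. Lemma C.1 shows that, in probability,

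$$|F-f_0|_s\to0,\qquad \frac{\|F-f_0\|_2^2}{\varepsilon_n^2}\to\frac{1-\eta_0}{1+2\eta_0}.$$

Choose $\eta_0$ so that the last limit exceeds $(1-\eta)^2$, and apply (12). ∎

## D Proof of Theorem 5.1

**i)** Rescale so that $|\gamma|\le f_0$. For $|t|\le\sqrt n/2$, put $\Pi_n(t)=P_{f_0+t\gamma/\sqrt n}\,\varphi_n$, and extend $\Pi_n$ by its endpoint values outside this interval. We prove that

$$\Pi_n(t)+\Pi_n(-t)\to2\alpha\qquad\text{for every }t.\tag{15}$$

The Kullback–Leibler divergence between the product laws at $t$ and $t'$ is at most $2(t-t')^2$. By Pinsker's inequality, the $\Pi_n$ are 1-Lipschitz. Every subsequence thus has a further subsequence converging locally uniformly to some function $\Pi$.

Fix $\tau>0$ and $\mu\ge2\tau$. In Section 2.2, use no blanks, let $\nu$ put mass $\tau/\mu^2$ at $\mu$, and take $\psi=f_0+\xi\gamma$ with a uniform sign $\xi$. Then $\bar\psi=g=f_0$ and $\lambda=\tau/\mu$.

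This process does not depend on $n$. Its conditional densities are at most $2\|f_0\|_\infty$. Since $Ee^{zA_1}<e^z$ for small $z>0$, Proposition 2.1(ii) and Chernoff's bound show that it is geometrically β-mixing. Hence $E\varphi_n\to\alpha$ for this process.

Here $F=f_0+t_n\gamma/\sqrt n$, where $t_n=\mu n^{-1/2}\sum_j\xi_j$ converges in law to $N(0,\tau)$. Also $W\to\lambda$ in probability. Proposition 2.1(iii) gives

$$\Big|\int\Pi\,dN(0,\tau)-\alpha\Big|\le\frac{3\tau}\mu.$$

Letting $\mu\to\infty$, we obtain

$$\int_0^\infty\{\Pi(t)+\Pi(-t)-2\alpha\}\,e^{-t^2/(2\tau)}\,dt=0\qquad\text{for every }\tau>0.$$

By uniqueness of the Laplace transform in the variable $t^2$, and continuity, $\Pi(t)+\Pi(-t)=2\alpha$. This proves (15).

**ii)** Suppose that $\sqrt n\,\bar a_n$ is bounded along a subsequence. Choose $\gamma\ne0$ with $|\gamma|\le f_0$ and $\int\gamma=0$. By (15), there is a sequence $y_n\to\infty$, with $y_n=o(\sqrt n)$, such that

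$$\Pi_n(y_n)+\Pi_n(-y_n)\to2\alpha<2.$$

Put $a_n=y_n/\sqrt n$ on the subsequence and $a_n=\sqrt{\bar a_n}$ elsewhere. Then $\bar a_n=o(a_n)$, but the powers against the i.i.d. alternatives $f_0\pm a_n\gamma$ cannot both tend to one. So $\bar a_n$ is not maximal.

Conversely, suppose that $n\bar a_n^2\to\infty$. Choose $h\to0$ with $h^{-d}=o(n\bar a_n^2)$, and any kernel satisfying (K). Reject if $T_n(h)>\bar a_n^2$, and otherwise reject with probability α. Under geometric mixing, $\Theta_n(h)=O(h^{-d})$. Theorem 2.2 gives $T_n=o_P(\bar a_n^2)$ under each null process, so the asymptotic level is α.

Under a local alternative, $\|\Delta\|_2/a_n\to\|\gamma\|_2$. If $\bar a_n=o(a_n)$, the same theorem gives $T_n/a_n^2\to\|\gamma\|_2^2>0$ in probability, and the power tends to one. ∎
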